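# Retry Until Answered: How Many Calls Does Thompson Sampling Need in Collaborative Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health programs redial each beneficiary until she answers, and they pay for every attempt. Thompson Sampling (TS) over a low-rank pick-up matrix has been proposed for timing these calls. We ask how many calls it needs to reach everyone once. Suppose there are $N$ users, $M$ time slots and $C$ latent types, and each user has a slot with pick-up probability at least $p$. If the prior does not distinguish between users, exact TS needs $O(N+M\,\mathrm{polylog}(NM))$ calls for fixed $C$ and $p$. Telling TS more about the users can make it polynomially worse. Already with two types, revealing a demographic label for each user can raise the cost from $\tilde O(N)$ to $N^{1+c}$, although the prior is correct in both cases. For arbitrary priors we prove an $\tilde O(N+M\sqrt N)$ bound. Hence a population of about $M^2$ guarantees a constant number of calls per user, and we show that the exponent $2$ is sharp. The hard instances come from Ruzsa–Szemerédi graphs. Finally, a one-line change to TS needs at most $(C/p)(\sqrt N+\sqrt{2M})^2$ calls under every prior, which is optimal up to an absolute constant.

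## 1 Introduction

Maternal health programs such as Kilkari deliver information through automated voice calls. An unanswered call is placed again, and these retries use bandwidth that could serve other mothers. Dasgupta et al. [1] model each beneficiary as a mixture of a few types and choose time slots by Thompson Sampling. Their main empirical finding is a reduction in the number of attempts. Their theory concerns a different quantity, the regret over a fixed horizon.

Regret bounds say little about attempts. A user leaves the queue when she answers, so she contributes exactly one success, and the users who remain have been selected by their failures. Pick-up probabilities can also be small, so their ratios matter more than their differences. We therefore study the number of attempts directly.

The application raises a second question. Kilkari has no demographic data, so the prior in [1] treats all users alike. Its authors note that user-specific priors could be added if such data became available. Would that reduce the number of calls?

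Our contributions are as follows, with $C$ and $p$ fixed in the first three.

- **Without demographic data, TS is near-optimal.** It needs $O(N+M\,\mathrm{polylog}(NM))$ calls (Theorem 3).
- **Demographic data can cost a polynomial factor.** This happens on one and the same population, with exact posteriors and only two types (Theorem 4a).
- **The population that TS needs grows from about $M$ to about $M^2$.** Under every prior, it uses $O(1)$ calls per user once $N$ exceeds $M^2$ by a polylogarithmic factor (Theorem 2). No smaller exponent works for all fixed $C$ (Theorem 4b).
- **Sampling a type removes the loss.** The modified rule uses the same posterior sampler and attains the optimal worst-case order $C(N+M)/p$, with no logarithms (Theorem 1).

All results hold for any order of serving the users, including adaptive orders.

## 2 Related Work

**Collaborative Bandits.** Regret with clustered users was studied by Pal et al. [12] and Lee et al. [10]. Lu and Zhang [11] recently obtained the near-optimal rate $\tilde O(\sqrt{C(N+M)T})$ over $T$ rounds. These results use elimination algorithms and i.i.d. arrivals, so they do not cover users who leave upon success. Even a formal substitution of that rate would give only $\tilde O(C(N+M)/p^2)$ calls, and only for hard clusters.

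**Finding One Good Item per User.** The objective closest to ours is that of Drineas et al. [7] and Awerbuch et al. [4]. The latter use a number of probes linear in the numbers of users and items, for deterministic preferences with a few dominant types. In our model, running Exp3 [3] on the slots while ignoring the users gives order $C(N+M\log M)/p$. So near-linear cost is achievable by known methods. Our question is whether posterior sampling achieves it.

**Thompson Sampling.** Our proof of Theorem 1 adapts the information-ratio method of Russo and Van Roy [15]. It combines the square-root potential of Lattimore and Szepesvári [9] with the coordinate-wise, scale-sensitive viewpoint of Bubeck and Sellke [6]. Aiming at a simpler target than the best arm is the idea behind satisficing TS [16]. Sellke and Valiant [17] show that TS is 2-competitive for mistakes when the arms are independent. Failures of TS are known for combinatorial actions [18], small-loss contextual regret [6] and context-free arm selection [13]. We know of no earlier bound on its number of attempts in a collaborative model, or of an example in which revealing user features increases that number.

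**Induced Matchings.** Graphs made of large induced matchings go back to Ruzsa and Szemerédi [19], and are used to hide matchings in streaming lower bounds [8]. We use the dense construction of Alon, Moitra and Sudakov [2], with one time slot for each matching. The graphs are theirs; the reduction and the analysis of TS are new.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_C$ for the probability simplex and $\mathbf e_j$ for its vertices. Throughout, $C\le\min\{N,M\}$ and $L=\log(2NM/p)$. Ties are broken towards the smallest index.

**Problem Formulation.** As in [1], the pick-up matrix is $\Theta=UV$. Each row $U_u$ lies in $\Delta_C$, and $V\in[0,1]^{C\times M}$ has columns $V_a$. In the *cluster model*, every $U_u$ is a vertex. The pair $(U,V)$ is drawn from a known prior. Let $a_u^*$ be the best slot of user $u$. We assume that $\Theta_{u a_u^*}\ge p$ for all $u$, almost surely.

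A user is *pending* until she first answers. At step $t$, a *dispatcher* selects a pending user $u_t$, using the past calls and independent randomness. The policy selects a slot $a_t$ and observes $y_t\sim\mathrm{Bernoulli}(\Theta_{u_ta_t})$. The cost $T$ is the number of calls made until nobody is pending.

Let $H_t$ consist of the first $t-1$ calls, their outcomes and $u_t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $H_t$, and put
$$q_t(a)=\mathbb P_t(a_t=a),\qquad \mu_t(a)=\mathbb E_t\Theta_{u_ta},\qquad \bar\mu_t=\sum_a q_t(a)\mu_t(a).$$
At most $N$ calls are answered, so
$$\mathbb E\sum_{t\le T}\bar\mu_t\le N. \tag{1}$$

**Thompson Sampling.** TS draws $(\hat U,\hat V)$ from the exact posterior and calls $u_t$ in her best slot under $\hat U\hat V$. Thus $q_t(a)=\mathbb P_t(a^*_{u_t}=a)$.

## 4 Proposed Method

### 4.1 Type Sampling

The users may have many different best slots, but the types have at most $C$. Type Sampling calls only in the sampled best slot of a type. In the cluster model it coincides with TS.

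> **Algorithm 1: Type Sampling.** While some user is pending:
> 1. Receive $u_t$ and draw $(\hat U,\hat V)$ from the posterior.
> 2. Draw a type $j$ with probability proportional to $\hat U_{u_tj}\max_a\hat V_{ja}$.
> 3. Call in slot $\arg\max_a \hat V_{ja}$ and update the posterior.

### 4.2 Optimality

**Theorem 1.** *For every prior and dispatcher, Type Sampling satisfies*
$$\mathbb E T\le \frac Cp\left(\sqrt N+\sqrt{2M}\right)^2.$$
*Conversely, there is a prior in the cluster model under which every policy has $\mathbb ET\ge(1-\frac p2)\frac Cp\max\{N,M/2\}$.*

The leading constant is therefore sharp as $p\to0$ and $M/N\to0$.

*Proof.* Let $A$ be the set of best slots of the $C$ rows of $V$. Put
$$\alpha_t(a)=\mathbb P_t(a\in A),\qquad \mu_t^+(a)=\mathbb E_t[\Theta_{u_ta}\mid a\in A].$$
The weights in step 2 sum to at least $\max_a(\hat U\hat V)_{u_ta}\ge p$. The types that lead to slot $a$ have total weight at most $(\hat U\hat V)_{u_ta}$. Averaging over the posterior gives
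$$p\,q_t(a)\le\alpha_t(a)\mu_t^+(a). \tag{2}$$

Define
$$\Phi_t=\sum_a\sqrt{\alpha_t(a)},\qquad D_t=\sum_a q_t(a)\sqrt{\alpha_t(a)}\Big(\sqrt{\mu_t^+(a)}-\sqrt{\mu_t(a)}\Big)^2.$$
Since $\sum_a\alpha_t(a)\le C$, we have $\Phi_t\le\sqrt{CM}$. When slot $a$ is called, Bayes' rule multiplies $\sqrt{\alpha_t(a)}$, in expectation, by
$$\sqrt{\mu\mu^+}+\sqrt{(1-\mu)(1-\mu^+)}\le 1-\tfrac12\big(\sqrt{\mu^+}-\sqrt\mu\big)^2,$$
where $\mu=\mu_t(a)$ and $\mu^+=\mu^+_t(a)$. When another slot is called, the expected factor is at most $1$ by Jensen's inequality. Hence $\mathbb E_t\Phi_{t+1}\le\Phi_t-D_t/2$, and $\mathbb E\sum_{t\le T}D_t\le2\sqrt{CM}$.

By (2) and two applications of Cauchy–Schwarz,
$$\sqrt p\le\sum_a\sqrt{q_t(a)\alpha_t(a)\mu_t^+(a)}\le\sqrt{C\bar\mu_t}+\sqrt{\Phi_tD_t}.$$
Apply the triangle inequality for the norm $(\mathbb E\sum_{t\le T}X_t^2)^{1/2}$ and use (1). This gives $\sqrt{p\,\mathbb ET}\le\sqrt{CN}+\sqrt{2CM}$.

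For the converse, suppose that a uniformly random one of $K$ slots has pick-up probability $p$ and the others have $0$. A sequence that calls slot $a$ a total of $n_a$ times fails with probability $K^{-1}\sum_a(1-p)^{n_a}$. By convexity, cycling through the slots minimizes this at every length. The first answer therefore takes at least
$$K(1/p-1)+(K+1)/2\ge K(1/p-1/2)$$
calls in expectation. Independent side information does not help.

Now give the users independent uniform types. If type $j$ answers only in slot $j$, the bound applies to each user with $K=C$. If instead each type has its own independent uniform slot, it applies with $K=M$ to each type that occurs, even when the types are revealed. At least $C/2$ types occur in expectation. One of these two priors gives the claim. ∎

## 5 Theoretical Bounds – Thompson Sampling with Mixed Memberships

We now turn to unmodified TS. Full proofs are in Appendix A.

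**Arbitrary Priors:** The first bound makes no assumption on the prior.

**Theorem 2.** *For every prior and dispatcher, TS satisfies*
$$\mathbb ET=O\Big(\frac Cp\big(N+LM\sqrt N\big)\Big).$$

*Proof Sketch.* If TS makes many calls, its posterior must assign low pick-up probabilities to most slots it tries. No rule with a short description can then keep naming good slots among them (Lemma 1). We construct such a rule. It names $v$ slots per type, and needs advice only in the $\tilde O(M/v)$ steps at which all of them are overestimated. Balancing the list size against the advice gives $v\approx M/\sqrt N$.

**Anonymous Users:** The next definition describes a program without demographic data.

**Definition 1.** A prior is *anonymous* if there is a latent variable $\omega$ that determines $V$ and a law $\rho$ on $\Delta_C$, such that the rows of $U$ are i.i.d. from $\rho$ given $\omega$.

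This includes every proper prior with independent parameters and the same hyperparameters for all users.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for every anonymous prior and every dispatcher, TS satisfies*
$$\mathbb ET=O\Big(\frac Cp\big(N+(c_0L)^{2C+1}M\big)\Big).$$

*Proof Sketch.* We cut $\Delta_C$ into $O(L^2)^C$ cells, inside which a user's failures carry almost no information. The best slot of one imaginary user per cell can then stand in for the best slots of the real users. This gives a rule with a much shorter description.

**Labelled Users:** In a *labelled population*, a latent variable $\omega$ determines $V$ and a row $U^x\in\Delta_C$ for each label $x$ in a finite set. Users receive i.i.d. uniform labels, independently of $\omega$, and a user with label $x$ has row $U^x$. If the labels are hidden from the policy and the dispatcher, the prior is anonymous. If they are revealed, TS starts from the correct conditional prior.

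**Theorem 4.** *Let $p=1/3$.*

*(a) There is $c>0$ such that, for infinitely many $N=M$, there is a labelled population with $C=2$ on which TS with revealed labels has $\mathbb ET\ge N^{1+c}$.*

*(b) For every $\delta\in(0,1]$ there is $C=2^{O(1/\delta^2)}$ with the following property. For all large $M$ and all $M\le N\le M^{2-\delta}$, there is a labelled population with $C$ types on which TS with revealed labels has $\mathbb ET\ge NM^{\delta^2/10}$.*

*Both bounds hold for every dispatcher. On the same populations, TS with hidden labels has $\mathbb ET=O_C(N+M\log^{2C+1}M)$.*

*Proof Sketch.* A label tells TS that the user's best slot lies in a certain long list, so TS never calls outside that list. Users of the same dominant type share their good slots. However, induced matchings ensure that none of a user's other good slots lies in her own list. A small background pick-up rate $\beta$ hides the correlations between users. A moment bound shows that the posterior stays spread out for $\Omega(N/\beta)$ calls.

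**Remark (What causes the failure).** TS meets the optimal worst-case bound for hard clusters, and in particular for $C=1$, by Theorem 1. It is near-optimal for anonymous users by Theorem 3. At fixed $C$ and $p$, a polynomial loss therefore needs both mixed memberships and user-specific information, and two is the smallest number of types at which it occurs.

**Remark (Eluder dimension).** We do not use the $O(C(N+M))$ eluder dimension bound stated in [1], because it fails under the definition of [14]. Let $2\le C<N$ and fix a pair $(u,a)$. Take two cluster rows that differ only in slot $a$, and move user $u$ from one cluster to the other. Only the entry $(u,a)$ changes. The definition allows a new pair of matrices at each step, so the eluder dimension at small scales is $NM$.

## 6 Conclusion and Future Work

Posterior sampling can reach every user with the optimal $O(C(N+M)/p)$ calls. Standard TS comes close when users are anonymous, but correct demographic information can make it polynomially worse. Type Sampling keeps its guarantee whatever information is added.

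Three questions remain open. At $N=M^{2-\delta}$, we place the worst-case number of calls per user between $M^{\delta^2/10}$ and $\tilde O(M^{\delta/2})$, so we have determined the threshold but not the rate below it. We do not know whether the exponential dependence on $C$ in Theorem 3 is necessary. Finally, we treat one message per user with exact posteriors, and leave repeated messages and approximate samplers for future work.

## 7 Ethical Considerations

This work is theoretical and uses no beneficiary data. The populations in Theorem 4 have very many slots, nearly tied good slots, and dependence between $U$ and $V$. They are not evidence that demographic data would harm a program with 7 or 14 slots.

## A Proof of Theoretical Results

### A.1 Shortlists

Under TS, $\mu_t(a)\ge p\,q_t(a)$, so $\bar\mu_t\ge p/M$. Hence $T$ is dominated by a sum of $N$ geometric variables of mean $M/p$, and $\mathbb ET^2\le2(NM/p)^2$. In Sections A.1–A.3, let
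$$\bar T=\lceil(2NM/p)^2\rceil,\qquad \tau=\min\{T,\bar T\}.$$
Since $T-\tau\le T^2/\bar T$, we have $\mathbb ET\le\mathbb E\tau+1$. It suffices to bound $\mathbb E\tau$.

Define
$$B_t=\{a:\ q_t(a)\ge 1/(4M),\ \ \mu_t(a)\le4\bar\mu_t\}.$$
Each condition excludes $q_t$-mass at most $1/4$. Therefore
$$\mathbb E\,\#\{t\le\tau: a^*_{u_t}\in B_t\}\ge\mathbb E\tau/2. \tag{3}$$

A *shortlist rule of width $w$* is a fixed rule $S$ that maps each history $H_t$ to a set $S_t\subseteq B_t$ with $|S_t|\le w$.

**Lemma 1.** *For every finite family $\mathcal S$ of shortlist rules of width $w$,*
$$\mathbb E\max_{S\in\mathcal S}\sum_{t\le\tau}\sum_{a\in S_t}\Theta_{u_ta}\le16\,\big(wN+M\log|\mathcal S|\big).$$

*Proof.* Fix $S$ and let
$$\xi_t=\frac{y_t\mathbf 1\{a_t\in S_t\}}{4Mq_t(a_t)}\in[0,1].$$
Given $H_t$ and $\Theta$, its mean is $\nu_t=\frac1{4M}\sum_{a\in S_t}\Theta_{u_ta}$. Given $H_t$ alone, its mean is at most $w\bar\mu_t/M$. On $[0,1]$ we have $e^{-\xi}\le1-\xi/2$ and $e^\xi\le1+2\xi$. Iterated conditioning, with and without $\Theta$ respectively, shows that
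$$X_S=\sum_{t\le\tau}(\nu_t/2-\xi_t),\qquad Y_S=\sum_{t\le\tau}(\xi_t-2w\bar\mu_t/M)$$
satisfy $\mathbb Ee^{X_S}\le1$ and $\mathbb Ee^{Y_S}\le1$. By Jensen's inequality, both $\mathbb E\max_SX_S$ and $\mathbb E\max_SY_S$ are at most $\log|\mathcal S|$. With (1), this gives
$$\mathbb E\max_S\sum_{t\le\tau}\nu_t/2\le2\log|\mathcal S|+2wN/M.$$
Multiply by $8M$. ∎

The maximum is inside the expectation, so the rule may be chosen after seeing $\Theta$ and the entire run.

### A.2 Proof of Theorem 2

Fix an integer $v\ge1$ and let $\ell=\log_2(4/p)$. As in [5], we describe a rule by the steps at which it is corrected. A rule is indexed by sets $J_1,\dots,J_C\subseteq[\bar T]$, each of size at most $M\ell/v$. It maintains scores $\bar V_{ja}$, initially $1$. At step $t$ it does the following.

1. For each type $j$, let $S_t^j$ be the $v$ slots of $B_t$ with the largest $\bar V_{ja}$, or all of $B_t$ if $|B_t|<v$.
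2. Output $S_t=\bigcup_jS_t^j$.
3. For each $j$ with $t\in J_j$, halve $\bar V_{ja}$ for all $a\in S_t^j$.

This family has width $Cv$, and $\log|\mathcal S|\le (CM\ell/v)\log(\bar T+1)$.

Given $V$ and the run, we choose the sets $J_j$ inductively. Put $t\in J_j$ exactly when $|S_t^j|=v$ and the halving preserves the invariant
$$\bar V_{ja}\ge\max\{V_{ja},\,p/4\}\quad\text{for all }a.$$
Each score is halved at most $\ell$ times, so $|J_j|\le M\ell/v$ and this rule belongs to the family.

Suppose $t\notin J_j$ and $b\in B_t$. We claim that
$$\sum_{a\in S_t}V_{ja}\ge V_{jb}/2-p/4. \tag{4}$$
This is clear if $b\in S_t^j$. Otherwise $|S_t^j|=v$, and halving would break the invariant at some $a\in S_t^j$. For this slot,
$$V_{ja}+p/4\ge\bar V_{ja}/2\ge\bar V_{jb}/2\ge V_{jb}/2,$$
which proves (4).

Now let $t\notin\bigcup_jJ_j$ and $a^*_{u_t}\in B_t$. Take $b=a^*_{u_t}$ and average (4) with weights $U_{u_tj}$. This gives $\sum_{a\in S_t}\Theta_{u_ta}\ge p/4$. By (3) and Lemma 1,
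$$\frac p4\Big(\frac{\mathbb E\tau}2-\frac{CM\ell}v\Big)\le16CvN+\frac{16CM^2\ell\log(\bar T+1)}v.$$
Both $\ell$ and $\log(\bar T+1)$ are $O(L)$. Taking $v=\lceil LM/\sqrt N\rceil$ proves the theorem. ∎

### A.3 Proof of Theorem 3

All earlier calls to $u_t$ have failed. For $\mathbf x\in\Delta_C$, their likelihood is
$$F_t(\mathbf x)=\prod_{s<t:\,u_s=u_t}(1-\mathbf xV_{a_s}).$$
Given $\omega$, the prior and the likelihood factor over users, as in Theorem 1 of [1]. So the law of $U_{u_t}$ given $(\omega,H_t)$ is $\rho_t\propto F_t\,\rho$. Set
$$\epsilon=\frac1{N\bar T},\qquad \xi=\frac1{8\log(1/\epsilon)},\qquad \zeta=\frac{\epsilon}{4C\bar T}.$$

**Small likelihoods are rare.** Fix $\Theta$ and a user. Consider the process that equals the reciprocal of the likelihood of her failures while she is pending, and $0$ afterwards. It is a nonnegative supermartingale starting at $1$. So it ever exceeds $1/\epsilon$ with probability at most $\epsilon$. Hence
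$$\mathbb E\,\#\{t\le\tau:F_t(U_{u_t})<\epsilon\}\le N\bar T\epsilon=1. \tag{5}$$

**Cells.** Partition each coordinate using $[0,\zeta]$ and the intervals $(\zeta(1+\xi)^i,\zeta(1+\xi)^{i+1}]$, $i\ge0$. This divides $\Delta_C$ into $K\le(c_0L)^{2C}$ cells. Two points $\mathbf x,\mathbf x'$ of one cell satisfy $|x_j-x'_j|\le\xi x_j+\zeta$ for every $j$.

Let $\theta=\mathbf xV_a$ and $\theta'=\mathbf x'V_a$. Using also $1-\theta=\mathbf x(\mathbf 1-V_a)$, we obtain
$$|\theta-\theta'|\le\xi\min\{\theta,1-\theta\}+C\zeta. \tag{6}$$

Call a cell *regular at step $t$* if it contains a point $\mathbf x$ with $F_t(\mathbf x)\ge\epsilon$. Each factor $1-\theta_s$ of $F_t(\mathbf x)$ is then at least $\epsilon$, and $\sum_s\theta_s\le\log(1/\epsilon)$. By (6), replacing $\mathbf x$ with another point $\mathbf x'$ of the cell changes that factor by a relative amount at most $2\xi\theta_s+C\zeta/\epsilon$. For $t\le\bar T$, these amounts sum to at most $1/2$. So $F_t(\mathbf x')/F_t(\mathbf x)\in[1/2,2]$, and $F_t$ varies by a factor of at most $4$ on a regular cell.

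**Imaginary users.** For each cell $Q$ with $\rho(Q)>0$, draw a row from $\rho(\cdot\mid Q)$, independently of everything else given $\omega$. Let $b_Q$ be its best slot. Let $G_t\subseteq\Delta_C$ be the set of rows whose best slot lies in $B_t$. For a regular cell,
$$\mathbb P(U_{u_t}\in Q,\ b_Q\in B_t\mid\omega,H_t)=\rho_t(Q)\,\rho(G_t\mid Q)\ge\tfrac14\rho_t(Q\cap G_t).$$
Let $b_t$ be the slot $b_Q$ of the cell containing $U_{u_t}$. Summing over regular cells and using (3) and (5) gives
$$\mathbb E\,\#\{t\le\tau:b_t\in B_t\}\ge\tfrac14(\mathbb E\tau/2-1).$$
The imaginary user answers in slot $b_t$ with probability at least $p$. So (6) gives $\Theta_{u_tb_t}\ge(1-\xi)p-C\zeta\ge p/2$.

**The rule.** Index a rule by $C$ sequences of $K$ slots each. It outputs, from each sequence, the first member that lies in $B_t$, if there is one. This family has width $C$, and $\log|\mathcal S|\le CK\log M$.

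For the $j$th sequence, choose the slots $b_Q$ in decreasing order of $V_{jb_Q}$, padded arbitrarily at the end. If $b_t\in B_t$, then $\sum_{a\in S_t}V_{ja}\ge V_{jb_t}$ for every $j$, so $\sum_{a\in S_t}\Theta_{u_ta}\ge p/2$. Lemma 1 gives
$$\frac p8\Big(\frac{\mathbb E\tau}2-1\Big)\le16C\,(N+MK\log M),$$
which proves the theorem. ∎

### A.4 The Hard Populations

A *gadget* consists of a set $X$ of size $n$, a set $Y$, and maps $c:X^2\to[\kappa]$ and $f:X^2\to Y$ such that:

- **(G1)** $f(x,\cdot)$ is injective for every $x$;
- **(G2)** $f(x,z)$ determines $c(x,z)$;
- **(G3)** if $f(x',z)=f(x,z')$ and $c(x,z)=c(x',z)$, then $x=x'$.

One should picture $K_{n,n}$ split into $\kappa$ graphs, each a union of induced matchings, with $f$ naming the matching. The following lemma is essentially due to [2]. We include a short proof in the form we need.

**Lemma 2.** *(i) For all integers $m,r\ge1$, there is a gadget with $n=2^{mr}$, $\kappa=m4^m$ and $|Y|\le\kappa n^{1+3/m}$.*

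*(ii) For some $c_1\in(0,1)$ and infinitely many $n$, there is a gadget with $\kappa=2$ and $|Y|\le n^{2-c_1}$.*

*Proof.* (i) Let $X=[2^m]^r$, and let $\bar s$ be the average of $\|x-z\|^2$ over $X^2$. At most $4^r$ points lie within Hamming distance $r/m$ of a given point, counting the point itself. So there is a colouring $\chi$ of $X$ with $4^r$ colours in which distinct points within that distance get different colours. Put
$$c(x,z)=\Big\lfloor\frac mr\big(\|x-z\|^2-\bar s\big)+\frac12\Big\rfloor,\qquad f(x,z)=\big(x+z,\ \chi(x),\ c(x,z)\big).$$
The map $c$ takes at most $\kappa$ values, and $f$ takes at most $\kappa8^rn=\kappa n^{1+3/m}$ values. Properties (G1) and (G2) are immediate.

For (G3), let $v=x-z$ and $\Delta=x'-x$. Then $x'-z=v+\Delta$ and $x-z'=v-\Delta$. The squared norms of these three vectors lie in one interval of length $r/m$. Hence
$$2\|\Delta\|^2=\|v+\Delta\|^2+\|v-\Delta\|^2-2\|v\|^2\le 2r/m.$$
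So $x$ and $x'$ are within Hamming distance $r/m$. Since $\chi(x)=\chi(x')$, they are equal.

(ii) Take $m=4$ and keep the pairs with $c(x,z)=0$. They use at most $n^{7/4}$ values of $f$. By Hoeffding's inequality, the other pairs form a fraction $e^{-\Omega(r)}$ of $X^2$. Give them all a second colour, and give each its own value of $f$. ∎

**Labels, slots and types.** Fix a gadget with $\kappa\ge2$, a depth $h\ge1$ and $M\ge n|Y|^h$. The labels are the words $x\in X^h$. We identify $Y^h\times X$ with a subset of the slots. The $C=\kappa^h$ types are the elements of $[\kappa]^h$, numbered cyclically.

The latent variable $\omega$ consists of an independent uniform $z_w\in X$ for each word $w$ of length $0,\dots,h$. Define
$$\sigma(x)=\big(f(x_1,z_\emptyset),\ f(x_2,z_{x_1}),\ \dots,\ f(x_h,z_{x_1\cdots x_{h-1}}),\ z_x\big),$$
$$j(x)=\big(c(x_1,z_\emptyset),\ c(x_2,z_{x_1}),\ \dots,\ c(x_h,z_{x_1\cdots x_{h-1}})\big).$$
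By (G1), the slot $\sigma(x)$ is uniform on the list
$$W_x=f(x_1,X)\times\dots\times f(x_h,X)\times X,$$
which has size $d=n^{h+1}\le M$. Applying (G3) at the first coordinate where two labels differ gives
$$x'\ne x\ \text{ and }\ j(x')=j(x)\quad\Longrightarrow\quad\sigma(x')\notin W_x. \tag{7}$$
Together with (G2), this also shows that $\sigma$ is injective.

**Pick-up probabilities.** Fix $\beta\in(0,1/4]$ and distinct numbers $\iota_x\in(0,1]$. For small $\eta>0$, put $\epsilon_x=\eta\iota_x$ and
$$U^x=\frac{\mathbf e_{j(x)}+\epsilon_x\mathbf e_{j(x)+1}}{1+\epsilon_x},\qquad V_{j(x),\sigma(x)}=\frac{1-\epsilon_x^2}2,\qquad V_{j(x)+1,\sigma(x)}=\beta+\epsilon_x.$$
All other entries of $V$ equal $\beta$. If $j(x')=j(x)$, then
$$(1+\epsilon_x)\,U^xV_{\sigma(x')}=\frac{1+\epsilon_x^2}2+\beta\epsilon_x-\frac{(\epsilon_x-\epsilon_{x'})^2}2.$$
At every other slot, the pick-up probability of label $x$ tends to $\beta$ as $\eta\to0$. So for small $\eta$, the unique best slot of label $x$ is $\sigma(x)$, and its pick-up probability is at least $1/3$. With revealed labels, TS therefore calls a user with label $x$ in a posterior sample of $\sigma(x)$. This slot always lies in $W_x$.

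The *limit model* uses the same sampling rule with $\eta=0$. By (7), the pick-up probability on $W_x$ is then $1/2$ at $\sigma(x)$ and $\beta$ elsewhere.

### A.5 Proof of Theorem 4

**Lemma 3.** *Fix a label $x$ and $a\in W_x$. Let $\sigma,\sigma'$ be independent draws conditioned on $\sigma(x)=\sigma'(x)=a$, and let $R(\sigma,\sigma')$ be the number of labels on which they agree. For $\theta=2^{-h-1}$, we have $\mathbb E\,e^{\theta R(\sigma,\sigma')}\le e$.*

*Proof.* View the words as vertices of an $n$-ary tree, and call $w$ open if $z_w=z'_w$. By (G1), $R$ counts the leaves whose entire path from the root is open. The conditioning makes the path to $x$ open. The other vertices are open independently with probability $1/n$.

Let $\phi_l$ be the moment generating function at $\theta$ of the corresponding count in an unconditioned subtree of height $l$. Then
$$\phi_0=1+\frac{e^\theta-1}n,\qquad \phi_l=1+\frac{\phi_{l-1}^n-1}n.$$
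Since $e^s-1\le2s$ on $[0,1]$, induction gives $\phi_l\le\exp(2^{l+1}\theta/n)$ for $l<h$. There are $n-1$ subtrees of each height $l<h$ attached to the path. So
$$\mathbb Ee^{\theta R}\le\exp\Big(\theta+\sum_{l<h}2^{l+1}\theta\Big)\le e.\qquad∎$$

**Lemma 4.** *In the limit model, fix the labels of the users, and suppose that each label has at most $g$ users. Let $k\ge2$ be an integer and let $\Gamma=4(eM^2)^{1/k}$. If*
$$k^3g\,\Gamma\beta^{-k}\le2^{-h-1}d, \tag{8}$$
*then $\mathbb P\big(T>N/(16\beta)\big)\ge3/8$ for every dispatcher.*

*Proof.* Let $\mathbb P_0$ be the law of the run when users and slots are chosen by the same functions of the history, but every call is answered with probability $\beta$. Let $\Lambda_t(\sigma)$ be the likelihood ratio of the first $t$ calls under $\sigma$, relative to $\mathbb P_0$. A call to label $x$ in slot $\sigma(x)$ contributes $1/(2\beta)$ if it is answered, and $1/(2-2\beta)\le1$ otherwise. Every other call contributes $1$. Put
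$$Z_t=\mathbb E_\sigma\Lambda_t(\sigma),\qquad Z_t^{x,a}=\mathbb E_\sigma[\Lambda_t(\sigma)\mid\sigma(x)=a],$$
where $\mathbb E_\sigma$ averages over the prior with the history fixed. After $t$ calls, the posterior probability of $\sigma(x)=a$ is $Z_t^{x,a}/(dZ_t)$.

Call the posterior *flat* if $Z_t^{x,a}\le\Gamma Z_t$ for all $x$ and $a\in W_x$. Let $t_0=\lfloor N/(16\beta)\rfloor$. Let $\tau$ be the minimum of $T$, $t_0$ and the first time at which the posterior is not flat. Every call $t\le\tau$ then has $q_t(a)\le\Gamma/d$ for all $a$.

**Moments.** Fix $\sigma_1,\dots,\sigma_k$, and call a label *shared* if two of them agree on it. Let $I_t$ count the answered calls to shared labels among the first $t$ calls, and set $\lambda=k\Gamma\beta^{-k}/d$. We claim that
$$e^{-\lambda I_t}\prod_{i=1}^k\Lambda_t(\sigma_i),$$
stopped at $\tau$, is a $\mathbb P_0$-supermartingale.

A call to an unshared label affects at most one factor of the product, so its multiplier has mean $1$. For a shared label, an unanswered call has multiplier at most $1$. An answered call multiplies the product by at most $\beta^{-k}$, and changes it in at most $k$ slots. The mean multiplier is therefore at most
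$$1-\beta+\beta e^{-\lambda}(1+\lambda)\le1,$$
which proves the claim.

Each user answers only once, so $I_\tau\le g\sum_{i<i'}R(\sigma_i,\sigma_{i'})$. Hence
$$\mathbb E_0\prod_i\Lambda_\tau(\sigma_i)\le\exp\Big(\lambda g\sum_{i<i'}R(\sigma_i,\sigma_{i'})\Big).$$
Average over independent $\sigma_i$ conditioned on $\sigma_i(x)=a$. By (8), $k^2\lambda g\le2^{-h-1}$. Hölder's inequality and Lemma 3 then give
$$\mathbb E_0(Z_\tau^{x,a})^k\le e.$$

**The posterior stays flat.** Let $E$ be the event that the posterior is not flat at time $\tau$. On $E\cap\{Z_\tau>1/4\}$,
$$Z_\tau\le4^{k-1}Z_\tau^k\le4^{k-1}\Gamma^{-k}\sum_{x,a}(Z_\tau^{x,a})^k.$$
The sum has $n^hd\le M^2$ terms. Therefore
$$\mathbb P(E)=\mathbb E_0[Z_\tau\mathbf 1_E]\le\tfrac14+4^{k-1}\Gamma^{-k}eM^2=\tfrac12.$$

**Few calls are answered.** Each call $t\le\tau$ is answered with conditional probability at most $\beta+\Gamma/d$, which is at most $2\beta$ by (8). The expected number of answers by time $\tau$ is thus at most $N/8$, so $\mathbb P(T=\tau)\le1/8$. Outside $E\cup\{T=\tau\}$, we have $T>\tau=t_0$. ∎

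**Choice of parameters.** Fix $h$ and $\gamma\in(0,1]$. Suppose that $M$ is large and
$$N\ge M\ge n|Y|^h,\qquad n^{2h+1}\ge NM^\gamma. \tag{9}$$
Take $\beta=M^{-\gamma^2/9}$, $k=\lceil4/\gamma\rceil$ and $g=2N/n^h$. Each label has $N/n^h\ge n$ users in expectation. By Chernoff's bound, all labels have at most $g$ users with probability at least $1-n^he^{-n/3}$, which tends to $1$.

Since $k\gamma\in[4,5]$, we have $2/k+k\gamma^2/9\le43\gamma/45$. So $\Gamma\beta^{-k}=o(M^\gamma)$, and (8) follows from (9).

It remains to pass from the limit model to $\eta>0$. The prior has finite support, and all pick-up probabilities lie strictly between $0$ and $1$. So the law of $(a_t,y_t)$, given the labels and $H_t$, is continuous in $\eta$ at $0$. This law does not depend on the dispatcher, and there are finitely many histories of length at most $t_0$. Hence the law of the first $t_0$ calls converges in total variation, uniformly over dispatchers. For small $\eta>0$, Lemma 4 thus gives $\mathbb P(T>N/(16\beta))\ge1/3$ for every dispatcher, and so
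$$\mathbb ET\ge\tfrac1{48}NM^{\gamma^2/9}. \tag{10}$$

**Part (a).** Use Lemma 2(ii) with $h=1$ and $N=M=n|Y|\le n^{3-c_1}$. Then $C=2$, and (9) holds with $\gamma=c_1/3$. The claim follows from (10).

**Part (b).** Use Lemma 2(i) with $m=h=\lceil140/\delta\rceil$, so that $C=(h4^h)^h=2^{O(1/\delta^2)}$. Choose the largest $n=2^{hr}$ with $\kappa^hn^{h+4}\le M$. Then $n|Y|^h\le M$ and $n^{h+4}=\Omega_\delta(M)$. For large $M$,
$$n^{2h+1}=\Omega_\delta\big(M^{2-7/(h+4)}\big)\ge M^{2-\delta/20}\ge NM^{0.95\delta}.$$
So (9) holds with $\gamma=0.95\delta$. Since $\gamma^2/9>\delta^2/10$, the claim follows from (10).

With hidden labels, the prior is anonymous, and Theorem 3 gives the last statement of the theorem. ∎
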